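\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimality and Identifiability of Densely Connected\\ $G$-equivariant Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite group $G$, Agrawal and Ostrowski introduced densely connected $G$-invariant ReLU networks ($G$-DNNs) built from signed permutation representations. They characterized the single-channel architectures that are ``admissible'', meaning that zero and parallel rows can be avoided in the weight matrices. We strengthen this theorem about matrices to a theorem about the functions computed. First, we extend the characterization to any number of channels and to equivariant outputs. Second, we show that admissibility alone does not prevent degeneracy: an admissible architecture can have a neuron that is identically zero for all weights. Our main result is that this defect disappears once each irreducible signed permutation representation of degree $n$ is given $4n$ channels. For every finite group, every depth, and every output representation with a nonzero invariant vector, admissibility is then equivalent to minimality. It also implies that the functional dimension equals the parameter count modulo scaling. Finally, when the input already resolves every hidden representation with at least three dimensions, almost every function from an open set of weights determines its hidden neurons among all $G$-DNNs, of any depth, having no more parameters.
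\end{abstract}

\section{Introduction}
\label{sec:intro}

When a symmetry group $G$ is built into a deep neural network (DNN), the designer must choose a representation of $G$ for every hidden layer \citep{cohen2016,kondor2018}. Some choices waste neurons, in that a smaller architecture expresses exactly the same functions. Any enumeration of equivariant architectures, and any search over them, therefore needs a test for waste.

\citet{ao2022} solved this problem for shallow invariant ReLU networks in terms of signed permutation representations (signed perm-reps). \citet{ao2023} then constructed deep analogues, called $G$-DNNs, by including all skip connections. Their Thm.~7 decides which single-channel invariant architectures are \emph{admissible}, i.e., allow weight matrices without zero or parallel rows. Admissibility is intended to capture inequivalence to smaller architectures. It is, however, a property of the weights, and in a deep network the neurons feeding a layer can be linearly dependent as functions. The same authors name admissibility as the obstacle to extending $G$-DNNs to equivariant outputs.

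In this paper we prove the following.
\begin{enumerate}
\item Admissibility is decided by a character computation, for all channel numbers and all output representations (Thm.~\ref{thm:adm}).
\item An admissible architecture can contain a neuron that vanishes for all weights and all inputs (Ex.~\ref{ex:pentagon}). The test of \citet{ao2023} thus does not guarantee minimality.
\item Above an explicit number of channels, independent of depth, admissibility is equivalent to minimality and determines the functional dimension (Thm.~\ref{thm:main}). This is our main result. It needs only that the output have a nonzero invariant vector, as scalar invariant outputs and ordinary permutation outputs do.
\item For a large class of architectures with any channel numbers, the function determines the neurons, even among competitors of other depths (Thm.~\ref{thm:unique}).
\end{enumerate}

Without symmetry, these questions have been studied by reading the weights off the kinks of the network function \citep{rolnick2020,phuong2020,grigsby2023}, and we use this idea throughout. The strongest result we know is that of \citet{grillo2026}: every fully connected ReLU architecture with input and hidden widths at least two has an open set of parameters that are identifiable among \emph{all} parameters. Our Thm.~\ref{thm:unique} is modeled on that statement. These results do not transfer to $G$-DNNs, whose weights form a null set in the unconstrained parameter space. Symmetry can force distinct neurons to share kinks, and a deep neuron may transform by a representation that does not occur in the input at all.

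With symmetry, \citet{hendi2026} compute the functional dimension of group convolutional networks with polynomial activation. \citet{shahverdi2026} show that equivariant networks are layerwise equivariant if they are identifiable, and they note that identifiability is poorly understood for ReLU. To our knowledge, minimality and functional dimension have not been determined before for deep ReLU networks with general signed, or even ordinary, perm-reps.

The paper proceeds as follows. In Sec.~\ref{sec:rho} we fix notation for signed perm-reps. In Sec.~\ref{sec:gdnn} we define the networks and state our theorems. Section~\ref{sec:examples} gives examples that delimit the hypotheses, and Sec.~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

\section{Signed permutation representations}
\label{sec:rho}

\subsection{Preliminaries}

We fix a finite subgroup $G$ of the orthogonal group of $\RR^m$. It acts on functions by $(ge)(x)=e(g^{-1}x)$. All modules are real and finite-dimensional.

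Every irreducible signed perm-rep is induced from a pair $\tau=(H,\chi)$, where $H\le G$ and $\chi:H\to\{\pm1\}$ is a homomorphism, and the pair is unique up to conjugation \citep[Thm.~1]{ao2022}. We call $\tau$ an \emph{irrep}; it is the $\rho_{HK}$ of \citet{ao2023} with $K=\ker\chi$. Its \emph{degree} is $n_\tau=|G:H|$. It is \emph{type 1} if $\chi$ is trivial and \emph{type 2} otherwise, and it is \emph{regular} if $H$ is trivial. For a $G$-module $M$, let
\begin{equation}\label{eq:char}
M^\tau=\{w\in M: hw=\chi(h)w\ \ \forall h\in H\},\qquad
\dim M^\tau=\frac1{|H|}\sum_{h\in H}\chi(h)\operatorname{tr}_M(h).
\end{equation}

\subsection{Resolved irreps}

We call $\tilde\tau=(\tilde H,\tilde\chi)$ an \emph{extension} of $\tau$ if $\tilde H$ properly contains $H$ and $\tilde\chi|_H=\chi$. We say that $M$ \emph{resolves} $\tau$ if $M^\tau\ne0$ and $\dim M^{\tilde\tau}<\dim M^\tau$ for every extension $\tilde\tau$. The following lemma is a signed form of the classical chain criterion for isotropy subgroups \citep{michel1980}.

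\begin{lemma}\label{lem:resolve}
If $M^\tau\neq0$, then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $M$ resolves $\tau$.
\item For all $w\in M^\tau$ outside finitely many proper subspaces, the vectors $gw$, $gH\in G/H$, are pairwise nonparallel.
\item No $g\notin H$ acts on $M^\tau$ as a scalar.
\end{enumerate}
\end{lemma}

By (c), if a submodule of $M$ resolves $\tau$, then so does $M$.

\section{$G$-equivariant deep neural networks}
\label{sec:gdnn}

\subsection{Parameterization}

Fix an orthogonal $G$-module $U$ as the output space. An \emph{architecture} $\cA$ of depth $d$ has hidden layers $1,\dots,d-1$. Each is a finite, possibly empty, list of \emph{channels} $c$, and each channel has an irrep $\tau_c=(H_c,\chi_c)$. Equivalent irreps in a layer are represented by the same pair. Let $M_0$ be the module of affine functions on $\RR^m$, and let
\[
M_i=M_{i-1}\oplus\bigoplus_{c\text{ in layer }i}\RR^{G/H_c}.
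\]
A parameter $\theta$ consists of a weight vector $w_c\in M_{i-1}^{\tau_c}$ for each channel $c$ of each layer $i$, and an output weight $w_{\rm out}\in(M_{d-1}\otimes U)^G$.

We define an equivariant linear map $r$ from $M_{d-1}$ to functions on $\RR^m$ recursively. It is the identity on $M_0$. For a channel $c$, put $z_c=r(w_c)$, and let $r$ send the basis vector $gH_c$ to $|gz_c|$. The functions $gz_c$, one for each coset and defined up to sign, are the \emph{neurons}. Their absolute values are the \emph{features}. We write
\[
E_i=r(M_i),\qquad S_c=\sum_{gH_c\in G/H_c}|gz_c|,\qquad f_\theta=(r\otimes\mathrm{id})(w_{\rm out}).
\]
The equivariant map $f_\theta:\RR^m\to U$ is a \emph{$G$-DNN}, and $\cF(\cA)$ is the set of all such maps.

Since $|t|=2\operatorname{ReLU}(t)-t$, these are densely connected ReLU networks. For trivial $U=\RR$ they are exactly the networks of \citet{ao2023}. Indeed, in their Thm.~6 a neuron $z$ with bias $b$ passes forward the quantity $\operatorname{ReLU}(z)-\frac12(z-b)=\frac12(|z|+b)$, and the rows of a latent weight matrix belonging to one irrep are the translates of a single row. Absorbing the factor $\frac12$ and the constant $b$ turns those rows, with their biases, into our vectors $gw_c$.

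Let $D_c=\dim M_{i-1}^{\tau_c}$. Rescaling $w_c$ can be compensated in later weights, and a zero $w_c$ can be replaced by any vector with zero outgoing weights. We thus lose no function by requiring $\|w_c\|=1$ whenever $D_c>0$. The resulting parameter space $\Theta(\cA)$ is a manifold of dimension
\begin{equation}\label{eq:D}
D(\cA)=\sum_c\max(D_c-1,0)+\dim(M_{d-1}\otimes U)^G,
\end{equation}
which we call the \emph{parameter count}. The \emph{functional dimension} of $\cA$ is the largest dimension of the set $\{(f(x_1),\dots,f(x_N)):f\in\cF(\cA)\}$ over all finite lists of inputs \citep[cf.][]{grigsby2022}. It is at most $D(\cA)$.

\subsection{Admissible architectures}

We call $\cA$ \emph{admissible} if some parameter satisfies the following:
\begin{enumerate}[label=(A\arabic*)]
\item No $w_c$ is a pure bias, i.e., a constant in $M_0$.
\item No two neurons in a layer have parallel weight vectors $gw_c$.
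\item Every neuron has a nonzero outgoing weight.
\end{enumerate}
The first two conditions are those of \citet{ao2023}. The third can always be met if $U^G\ne0$.

\begin{theorem}\label{thm:adm}
An architecture is admissible iff every channel $c$, in layer $i$ say, satisfies:
\begin{enumerate}
\item $M_{i-1}$ resolves $\tau_c$.
\item Either $D_c\ge2$, or $\tau_c$ is type 2 and has only one channel in layer $i$.
\item Either $U^{H_c}\ne0$, or $(\RR^{G/H_c})^{\tau_{c'}}\ne0$ for some channel $c'$ in a later layer.
\end{enumerate}
\end{theorem}

All three conditions can be evaluated from Eq.~\eqref{eq:char}. The single-channel invariant case is the setting of Thm.~7 of \citet{ao2023}.\footnote{The second condition there should be imposed only for the trivial irrep. For $G=\{\pm1\}$ acting on $\RR$, the neuron $z(x)=x$ is admissible although $H=G$ and there is no nonzero invariant input.}

\subsection{Minimal architectures}

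A \emph{reduction} of $\cA$ is obtained by deleting one channel, or by replacing the irrep of one channel with an extension. Either step lowers the number of neurons. We call $\cA$ \emph{minimal} if no reduction $\cA'$ has $\cF(\cA')=\cF(\cA)$.

An irrep $\tau$ is \emph{saturated} in a layer if it has at least $4n_\tau$ channels there, and we then call those channels saturated as well. We call $\cA$ \emph{wide} if all channels in layers $1,\dots,d-2$ are saturated and every irrep occurring in layer $d-1$ has at least two channels there. We can now state our main theorem.

\begin{theorem}\label{thm:main}
Suppose $U^G\ne0$ and $\cA$ is wide. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\cA$ is admissible.
\item $\cA$ is minimal.
\item There are a nonempty open set $O\subseteq\Theta(\cA)$ and inputs $x_1,\dots,x_N$ such that $\theta\mapsto(f_\theta(x_s))_{s\le N}$ is injective on $O$, and for every $\theta\in O$ the features are linearly independent modulo affine functions.
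\end{enumerate}
In this case the functional dimension is $D(\cA)$. Moreover, for almost every $\theta\in O$, no architecture $\cA'$ with $D(\cA')<D(\cA)$ computes $f_\theta$, and each $\cA'$ with $D(\cA')=D(\cA)$ computes it at only finitely many points of $\Theta(\cA')$.
\end{theorem}

The competitor $\cA'$ may have any depth, irreps, and channel numbers. There is no restriction on the input representation, so $m=1$ and reflection groups are included. The hard implication, from (a) to (c), is a special case of the following proposition, which also covers many narrow architectures. Let $N_i\subseteq M_i$ be the sum of $M_0$ and the summands belonging to saturated channels.

\begin{proposition}\label{prop:suff}
Suppose $U^G\ne0$ and every channel $c$, in layer $i$ say, satisfies:
\begin{enumerate}[label=(S\arabic*)]
\item $N_{i-1}$ resolves $\tau_c$, and $\dim N_{i-1}^{\tau_c}\ge2$.
\item Either $M_0^{\tau_c}\ne0$ or $N_{i-1}=M_{i-1}$.
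\end{enumerate}
Then (a)--(c) and the further conclusions of Thm.~\ref{thm:main} all hold.
\end{proposition}

Condition (S2) is automatic for type 1 irreps, because of the bias. The proof has to meet two demands at once. Each neuron must change sign in enough linear regions to reveal all of its weights. The channels of a layer must also have varied enough signs at one common input to keep the neurons of later layers apart. We reconcile these by showing that the weights meeting the first demand form an open set that straddles every hyperplane on which one of those signs flips.

\subsection{Identifiable architectures}

If the input alone resolves the hidden irreps with one more dimension, then finiteness improves to uniqueness, and no assumption on the channel numbers is needed.

\begin{theorem}\label{thm:unique}
Suppose $U^G\neq0$, and suppose that $M_0$ resolves $\tau_c$ and $\dim M_0^{\tau_c}\ge3$ for every channel $c$ of $\cA$. Then there is a nonempty open set $O\subseteq\Theta(\cA)$ such that the following holds for almost every $\theta\in O$. If $D(\cA')\le D(\cA)$ and $\theta'\in\Theta(\cA')$ satisfies $f_{\theta'}=f_\theta$, then $\theta'$ and $\theta$ have the same set of neurons, as functions on $\RR^m$, up to nonzero scalar factors.
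\end{theorem}

\subsection{Additional remarks}

\paragraph{Standard architectures}
Let $G$ be a permutation group. Then $M_0$ resolves both the regular and the trivial irrep with dimension at least two. Proposition~\ref{prop:suff} therefore applies to densely connected group convolutional networks, with or without invariant hidden channels, for all channel numbers. Theorem~\ref{thm:unique} applies to regular channels whenever $m\ge2$. It also applies to the usual layers on sets, where $G=S_m$, $H=S_{m-1}$, and $M_0^{\tau}$ is spanned by $1$, $x_1$, and $\sum_ix_i$.

\paragraph{Maximum depth}
\citet[Table~1]{ao2023} observe that, for groups of order $8$, every depth-$4$ sequence of irreps of strictly decreasing degree is admissible, and they leave the explanation open. Such a sequence has degrees $8,4,2,1$, so its first layer is regular. Since $\dim(\RR^G)^\tau=n_\tau$, a regular channel resolves every later irrep, and Thm.~\ref{thm:adm} gives admissibility.

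\section{Examples}
\label{sec:examples}

\subsection{An admissible neuron that always vanishes}

Our first example shows that Thm.~\ref{thm:main} fails without a hypothesis on the channel numbers.

\begin{example}\label{ex:pentagon}
Let $G=S_5$ permute five points $x_1,\dots,x_5\in\RR^2$, and let $U=\RR$ be trivial. Take three hidden layers with the irreps
\[
\tau_1=(S_2\times S_3,\ \text{sign of }S_2),\qquad \tau_2=(D_5,1),\qquad \tau_3=(S_5,\sgn),
\]
where $D_5$ is the automorphism group of a pentagon.
\begin{enumerate}[label=(\alph*)]
\item With one channel per layer, the architecture is admissible, but the third-layer neuron is identically zero for all weights.
\item With $40$, $48$, and $2$ channels respectively, the architecture is minimal.
\end{enumerate}
\end{example}

The input resolves neither $\tau_2$ nor $\tau_3$. Part (b) thus concerns irreps that become available only through depth.

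\subsection{Trading width for depth}

Our second example shows that the number $3$ in Thm.~\ref{thm:unique} cannot be lowered to $2$. It also shows that, in Thm.~\ref{thm:main}, a different architecture with the same parameter count can compute the same functions.

\begin{example}\label{ex:line}
Let $G=\{\pm1\}$ act on $\RR$, and let $U=\RR$ be trivial. Let $\cA$ have one hidden layer with two regular channels. Let $\cA'$ have one regular channel followed by one trivial channel in a second layer. Then $\cA$ is wide and admissible, $D(\cA)=D(\cA')=5$, and for almost every $\theta\in\Theta(\cA)$ the function $f_\theta$ is computed by $\cA'$ with different neurons.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Admissibility of a $G$-DNN does not by itself imply minimality, but the two are equivalent above an explicit number of channels. In that range, a character computation decides minimality and gives the functional dimension.

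Several questions remain. We do not claim that $4n_\tau$ is optimal, and we do not know whether a threshold independent of $G$ exists. Below the threshold we have only sufficient conditions for minimality. Theorem~\ref{thm:adm} allows any output representation, but our results on functions use an invariant output direction. Finally, we have compared $G$-DNNs with one another, and we have not classified the equivariant ReLU networks that lie outside this family.

\appendix

\section{Signed permutation representations}

\begin{proof}[Proof of Lemma~\ref{lem:resolve}]
Let $0\ne w\in M^\tau$. If $gw$ is parallel to $w$ for some $g\notin H$, then $\langle H,g\rangle$ acts on the line $\RR w$ by a sign character, so $w\in M^{\tilde\tau}$ for an extension $\tilde\tau$. There are finitely many extensions, so (a) implies (b). Clearly (b) implies (c). If (a) fails, then $M^\tau=M^{\tilde\tau}$ for some extension, and every element of $\tilde H$ acts on $M^\tau$ as a scalar, so (c) fails.
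\end{proof}

\section{$G$-equivariant deep neural networks}

\subsection{Admissible architectures}

\begin{proof}[Proof of Thm.~\ref{thm:adm}]
Each requirement in (A1)--(A3) defines a Zariski-open subset of the vector space of all weights. It therefore suffices to decide when each can be met separately.

The nonzero constants lie in $M_{i-1}^{\tau_c}$ iff $\tau_c$ is type 1. Hence (A1) can be met iff $D_c\ge2$ for type 1 and $D_c\geq1$ for type 2. Given this, (A2) can be met within a channel iff condition 1 holds, by Lemma~\ref{lem:resolve}.

Now take two channels $c,c'$ in a layer, both satisfying condition 1. If $D_c\ge2$, then $w_c$ can avoid the finitely many lines $\RR gw_{c'}$, and likewise if $D_{c'}\ge2$. If $D_c=D_{c'}=1$, then $H_c$ is the stabilizer of the line $M_{i-1}^{\tau_c}$ and acts on it by $\chi_c$, and similarly for $c'$. One line is therefore a translate of the other iff the two pairs are conjugate. This yields condition 2.

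Finally, the outgoing weights of $c$ range over $(\RR^{G/H_c}\otimes U)^G\cong U^{H_c}$ and over the spaces $(\RR^{G/H_c})^{\tau_{c'}}$ for later channels $c'$. Since $G$ is transitive on the neurons of $c$, (A3) can be met iff condition 3 holds.
\end{proof}

\subsection{Minimal architectures}

Until the proof of Thm.~\ref{thm:main}, we assume the hypotheses of Prop.~\ref{prop:suff}. A \emph{kink} of a function is a point near which it is not affine.

\subsubsection{Generic weights and cells}

Let $\FF$ be the countable field generated by the entries of the matrices in $G$. Fix bases over $\FF$ of all spaces $M_i^\tau$, compatible with the direct sum defining $M_i$. We choose $p,\xi\in\RR^m$, and then the hidden weights, so that all of their coordinates are algebraically independent over $\FF$. We call such a choice \emph{generic}; it can be made inside any nonempty open set. If a polynomial identity holds for some of these coordinates, with coefficients in the field generated by $\FF$ and the others, then it holds identically. We do not normalize the weights for now.

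A \emph{cell} for layer $i$ is a nonempty open convex set on which every function in $E_{i-1}$ is affine. Every nonempty open set contains a cell. On a cell, each earlier feature equals plus or minus its neuron. Its coefficients there are thus polynomials over $\FF$ in the weights of its own channel and of earlier layers.

Given an irrep $\tau$, put $L=E_{i-1}^\tau$. A cell $C$ is \emph{mobile} if the restrictions of $L$ to $C$ form a space of dimension at least two. A function \emph{cuts} $C$ if it takes both signs on $C$. In our construction $r$ will be injective, so we identify $L$ with $M_{i-1}^\tau$.

\begin{lemma}\label{lem:generic}
Let $z\in L$ be generic and let $C$ be mobile.
\begin{enumerate}[label=(\alph*)]
\item $z|_C$ is linearly independent of every nonzero affine function whose coefficients lie in the field generated by $\FF$ and the other weights.
\item If $g\in G$ and $gz=\lambda z$ on $C$, then $ge=\lambda e$ on $C$ for all $e\in L$.
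\end{enumerate}
\end{lemma}
\begin{proof}
A dependence in (a) would hold for all $e\in L$, contradicting mobility. In (b), genericity shows that $(ge)|_C$ and $e|_C$ are dependent for all $e$. Thus $ge=\lambda(e)e$ on $C$ whenever $e|_C\ne0$. Comparing $e$, $e'$, and $e+e'$ for independent $e|_C,e'|_C$ shows that $\lambda(e)$ is constant. The identity extends to all of $L$ by linearity.
\end{proof}

For a function $e$ that is affine near $p$, let $Je=(e(p),\partial_\xi e(p))\in\RR^2$. We construct generic weights layer by layer, so that each layer $i$ has the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item No neuron of the layer vanishes at $p$. For each saturated irrep $(H,\chi)$, the vectors $(J|gz_c|)_{gH\in G/H}$, with $c$ ranging over its channels, span $(\RR^2)^{G/H}$.
\item Each $z_c$ cuts a mobile cell on which no other neuron of the layer vanishes.
\item Each saturated channel belongs to a pair of channels with the same irrep $(H,\chi)$, whose functions $z_c$ we call $y_1,y_2$, with the following property. Both cut a mobile cell $B$ on which $y_1>y_2$, no other neuron of the layer vanishes, and $gy_1,gy_2$ have the same sign for each $g\notin H$.
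\item No nonzero element of $E_{i-1}^{\tau_c}$ vanishes on all the mobile cells cut by $z_c$.
\end{enumerate}
On the cell in (P2), $|z_c|$ is the only feature of the first $i$ layers that is not affine. By translation and induction, $r$ is therefore injective on $M_i$.

\subsubsection{Construction of a layer}

Suppose the layers before $i$ have been constructed. Let $\tau=(H,\chi)$ be an irrep of layer $i$, and let $L=E_{i-1}^\tau$. By (P1), some ball $B_p$ centered at $p$ is a cell.

\begin{lemma}\label{lem:jet}
For each $g\in G$, the map $e\mapsto J(ge)$ sends $L$ onto $\RR^2$; in particular, $g^{-1}B_p$ is mobile. The functionals $e\mapsto(ge)(p)$ on $L$, for $gH\in G/H$, are pairwise nonproportional.
\end{lemma}
\begin{proof}
For the second claim, suppose $(g_1e)(p)=\lambda(g_2e)(p)$ for all $e\in L$. By (S1) and Lemma~\ref{lem:resolve}, it suffices to show that $g_1w=\lambda g_2w$ for all $w\in N_{i-1}^\tau$.

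\textbf{Case 1:} Some earlier saturated irrep $(H',\chi')$ has a nonzero $v\in(\RR^{G/H'})^\tau$. Placing $v$ in a channel $c$ of that irrep gives $e\in L$ with
\[
J(ge)=\sum_{kH'\in G/H'}(gv)_{kH'}\,J|kz_c|.
\]
By (P1), these vectors span $\RR^2$ as $c$ varies. Property (P1) also gives $g_1v=\lambda g_2v$ for every such $v$. Hence $\lambda=\pm1\in\FF$, and genericity of $p$ gives $g_1a=\lambda g_2a$ for all $a\in M_0^\tau$.

\textbf{Case 2:} Otherwise $N_{i-1}^\tau=M_0^\tau$, which has dimension at least two. Let $a,a'$ be any two distinct basis elements. Since $ga/ga'$ is nonconstant, $\det(J(ga),J(ga'))$ is a nonzero polynomial in $(p,\xi)$, which proves surjectivity. Genericity also gives the polynomial identity $(g_1a)(g_2a')=(g_1a')(g_2a)$. After homogenizing, unique factorization shows that $g_1a$ is a multiple of $g_2a$. Evaluating at $p$ shows that the factor is $\lambda$.
\end{proof}

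\begin{lemma}\label{lem:span}
No nonzero $e\in L$ vanishes on every mobile cell.
\end{lemma}
\begin{proof}
Suppose $e$ does. It is not affine, since $B_p$ is mobile. Let $\ell<i$ be the last layer in which $e$ has a nonzero coefficient. After translating $e$ and conjugating $\tau$, we may assume this is the coefficient of $|z_c|$ for a channel $c$. Put $L'=E_\ell^\tau$, so that $e\in L'\subseteq L$. We use the following observation.
\begin{quote}
$(*)$ If all of $L'$ is affine on an open convex set on which $e$ is not identically zero, then every element of $L'$ is a multiple of $e$ on that set.
\end{quote}
Indeed, the set contains a cell for layer $i$, and that cell cannot be mobile.

\textbf{Case 1:} $M_0^\tau$ has a basis element $a$. Take the cell given by (P2) for $c$. By $(*)$, $e$ is a multiple of $a$, possibly zero, on each side of $\{z_c=0\}$. These two affine pieces differ by a nonzero multiple of $z_c$, contradicting Lemma~\ref{lem:generic}(a) for layer $\ell$.

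\textbf{Case 2:} $M_0^\tau=0$. By (S2), $c$ is saturated. Take $y_1,y_2,B$ from (P3). The disjoint walls $W_s=B\cap\{y_s=0\}$ divide $B$ into
\[
B_0=B\cap\{y_1<0\},\qquad B_1=B\cap\{y_2<0<y_1\},\qquad B_2=B\cap\{y_2>0\}.
\]
For each basis vector $v$ of $(\RR^{G/H_c})^\tau$, let $F_{v,s}=\sum_{gH_c}v_{gH_c}|gy_s|\in L'$. On $B_0$ the two channels have the same signs. Hence $F_{v,s}|_{B_0}=T_vy_s$ for a single linear map $T_v$, defined over $\FF$ and the weights before layer $\ell$. Since $y_2$ is generic,
\begin{equation}\label{eq:twin}
F_{v,2}=0\text{ on }B_0\ \Longrightarrow\ T_v=0\ \Longrightarrow\ F_{v,1}=0\text{ on }B_0.
\end{equation}

We first show that $e$ vanishes on $W_1$. Suppose $e(x)\ne0$ with $x\in W_1$. By $(*)$ and continuity at $x$, each element of $L'$ is one fixed multiple of $e$ on $B_0\cup W_1\cup B_1$. Some basis vector has $v_{H_c}\ne0$, because $e$ involves $|z_c|$. Then $F_{v,1}$ has a kink at $x$. So it is a nonzero multiple of $e$ there, and $e$ has a kink at $x$ too. Since $F_{v,2}$ has no kink at $x$, it is the zero multiple of $e$. This contradicts Eq.~\eqref{eq:twin}.

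Symmetrically, $e$ vanishes on $W_2$. Being affine on $B_1$, it vanishes on $B_1$.

If $e$ is not zero on $B_0$, then it is a multiple of $y_1$ there, and by $(*)$ so is every element of $L'$. By Lemma~\ref{lem:generic}(a), every basis element of $L'$ outside the channel of $y_1$ must then vanish on $B_0$. By Eq.~\eqref{eq:twin}, so do the remaining basis elements, which is a contradiction. Thus $e=0$ on $B_0$, and symmetrically on $B_2$. But the nonzero coefficient of $|z_c|$ gives $e$ a kink on one of the two walls.
\end{proof}

Let $\Omega$ be the set of $z\in L$ such that $z$ cuts $g^{-1}B_p$ for some $g$, and no nonzero element of $L$ vanishes on all the mobile cells cut by $z$. Finitely many cells witness membership, so $\Omega$ is open.

\begin{lemma}\label{lem:greedy}
For every $g\in G$, there is $z\in\Omega$ with $(gz)(p)=0$.
\end{lemma}
\begin{proof}
Let $q=g^{-1}p$, $C_1=g^{-1}B_p$, and $L_q=\{z\in L:z(q)=0\}$, a hyperplane of $L$. As long as some $e_s\ne0$ in $L$ vanishes on $C_1,\dots,C_{s-1}$, use Lemma~\ref{lem:span} to choose a mobile cell $C_s$ with $e_s|_{C_s}\ne0$. This process terminates. We show by induction on $s$ that some $z\in L_q$ cuts $C_1,\dots,C_s$.

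For $s=1$, take any $z\in L_q$ with $z|_{C_1}\ne0$; one exists by mobility. Suppose $z\in L_q$ cuts $C_1,\dots,C_{s-1}$. If $z|_{C_s}$ is not a multiple of $e_s|_{C_s}$, pick $x\in C_s$ with $e_s(x)\ne0$ and replace $z$ by
\[
z-\frac{z(x)}{e_s(x)}\,e_s.
\]
This function is unchanged on the earlier cells. On $C_s$ it is a nonzero affine function vanishing at $x$, so it cuts $C_s$.

A small perturbation of $z$ within $L_q$ puts us in this situation, unless $L_q\subseteq\RR e_s+Z$, where $Z$ is the kernel of restriction to $C_s$. By mobility $\RR e_s+Z\ne L$, so the inclusion would be an equality. Now $Z$ has a basis over the field generated by $\FF$ and the earlier weights, and $q$ is generic over this field. Hence $Z\subseteq L_q$ forces $Z$ to vanish on $C_1$. Since $e_s$ also vanishes on $C_1$, so does all of $L_q$. This contradicts the mobility of $C_1$.
\end{proof}

\begin{lemma}\label{lem:layer}
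Layer $i$ has generic weights satisfying (P1)--(P4).
\end{lemma}
\begin{proof}
Let $\Omega^\circ=\{z\in\Omega:(gz)(p)\ne0\ \forall g\}$. We claim that the vectors $(J|gz|)_{gH}$, $z\in\Omega^\circ$, span $(\RR^2)^{G/H}$. Suppose that, for some $\eta_{gH}\in\RR^2$,
\[
\sum_{gH}\sgn\big((gz)(p)\big)\,\langle\eta_{gH},J(gz)\rangle=0\qquad\forall z\in\Omega^\circ.
\]
Fix $g$. By Lemmas~\ref{lem:jet} and~\ref{lem:greedy}, $\Omega$ contains a point of the hyperplane $\{z:(gz)(p)=0\}$ lying on none of the other such hyperplanes. On each side near that point, the sum is a linear function of $z$ that vanishes on an open set. Subtracting the two gives $\langle\eta_{gH},J(gz)\rangle=0$ on all of $L$. Hence $\eta_{gH}=0$ by Lemma~\ref{lem:jet}, proving the claim.

For each saturated irrep, choose $2n_\tau$ \emph{base functions} in $\Omega^\circ$ whose vectors span. For each unsaturated channel, choose one base function in $\Omega^\circ$. These are open conditions, so we may take all base functions of the layer jointly generic.

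Each base function $z$ cuts some cell $C=g^{-1}B_p$. On $C$, no translate of another base function is a multiple of $z$. This follows from Lemma~\ref{lem:generic}(a), since such a translate is nonzero at the center of $C$. Nor is $hz$ a multiple of $z$ on $C$ for $h\notin H$, by Lemmas~\ref{lem:generic}(b) and~\ref{lem:jet}. We can therefore choose a zero of $z$ in $C$ at which none of these other functions vanishes and, by mobility, some $e\in L$ is positive. Both properties persist on the closure of a small ball $B\subset C$ around this zero.

Replace $z$ by the cluster $z+s\eps e$, $s=1,\dots,k_z$. For a saturated irrep, take all $k_z\ge2$, with sum equal to its number of channels. This is possible because that number is at least $4n_\tau$. Otherwise take $k_z=1$. For small $\eps>0$, the members of each cluster lie in $\Omega^\circ$, cut their ball $B$, and are strictly ordered on $\overline B$. Every other neuron has, on $\overline B$, the sign of the translate of a base function from which it came. The spanning property also persists.

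All of these conditions are open, so we may perturb to generic weights. Then (P1) and (P4) hold. For (P3), take two consecutive members of a cluster, and the convex part of $B$ where all larger members are positive and all smaller members are negative. For (P2), take a small ball around a zero of $z_c$ in $B$.
\end{proof}

\subsubsection{The Jacobian}

We use the following standard facts about semialgebraic sets \citep{vandendries1998}. First-order formulas over $\RR$ define semialgebraic sets. Injective semialgebraic maps preserve dimension. A family of infinite fibers over a base of dimension $D$ has dimension greater than $D$. A semialgebraic set of positive measure has an interior point. A semialgebraic family of nonempty sets over a nonempty open set has a selection that is continuous on some nonempty open subset.

\begin{proof}[Proof of Prop.~\ref{prop:suff}]
Take the weights constructed above. For a channel $c$ in layer $i(c)$ and $e\in E_{i(c)-1}^{\tau_c}$, let
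\[
\Delta_ce=\sum_{gH_c}\sgn(gz_c)\,ge,\qquad \sgn(0)=0.
\]

\textbf{Step 1.} We claim that if $a\in M_0^G$ and $a+\sum_c\Delta_ce_c=0$ almost everywhere, then $a$ and all $e_c$ are zero. If some $e_c\ne0$, take such a $c$ in the last possible layer. By (P4), $z_c$ cuts a mobile cell $C$ with $e_c|_C\ne0$. The terms from earlier layers are affine on $C$.

Choose a zero of $z_c$ in $C$ at which every neuron of the same layer is nonzero, except those that are multiples of $z_c$ on $C$. By Lemma~\ref{lem:generic}(a), such a multiple in another channel is zero on $C$ and contributes nothing. By Lemma~\ref{lem:generic}(b), a translate with $gz_c=\lambda z_c$ on $C$ contributes $|\lambda|\sgn(z_c)e_c$. Near the chosen point the relation thus reads
\[
\kappa\sgn(z_c)\,e_c+(\text{an affine function})=0,\qquad\kappa\ge1.
\]
This forces $e_c|_C=0$, a contradiction. So all $e_c$ vanish, and hence so does $a$.

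\textbf{Step 2.} Let the input $x$ be generic over $\FF$ and the weights; almost every input is. Near the given weights and $x$, every neuron and feature is a polynomial over $\FF$ in the weights and the input. This follows by induction, since such a polynomial is either nonzero at our point or identically zero. The derivative of $S_c(x)$ with respect to $w_c$ in the direction $e$ is then $(\Delta_ce)(x)$. By Step 1, finitely many such inputs $x_s$ make the linear map
\[
(a,(e_c)_c)\mapsto\Big(a(x_s)+\sum_c(\Delta_ce_c)(x_s)\Big)_s
\]
injective.

Consider the scalar network $a+\sum_c\eps^{i(c)}S_c$ as a function of $(a,(w_c)_c)$. Its derivative at $x_s$ with respect to $w_c$ in the direction $e$ is $\eps^{i(c)}\big((\Delta_ce)(x_s)+O(\eps)\big)$. For small $\eps>0$ the Jacobian thus has full column rank, and the values at the $x_s$ locally determine $(a,(w_c)_c)$.

Now normalize the $w_c$ layer by layer, compensating in later weights. This is a homeomorphism from $\{(a,(w_c)_c):\text{all }w_c\ne0\}$ onto the open set of normalized scalar parameters in which every $S_c$ has a positive coefficient. Its inverse rescales those coefficients to $\eps^{i(c)}$. Enlarge the list of inputs so that evaluation on it is injective on $E_{d-1}$. Injectivity of evaluation on $M_{d-1}$ persists for nearby weights, so (c) holds for scalar invariant output.

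For general $U$, take a unit vector $u_0\in U^G$. The values of the invariant network $\langle f_\theta,u_0\rangle$ locally determine the hidden weights, and the values of $f_\theta$ then determine $w_{\rm out}$. This proves (c), and we may take $O$ semialgebraic. It follows that the functional dimension is $D(\cA)$.

\textbf{Step 3.} For any architecture $\cA'$, the set
\[
\{(\theta,\theta')\in O\times\Theta(\cA'):f_\theta=f_{\theta'}\}
\]
is semialgebraic. It projects injectively to $\Theta(\cA')$, so its dimension is at most $D(\cA')$. If $D(\cA')<D(\cA)$, its projection to $O$ is a null set. If $D(\cA')=D(\cA)$, the set of $\theta$ with an infinite fiber is a null set. There are countably many architectures, so the almost-everywhere claims follow.

\textbf{Step 4.} Statement (a) follows from (S1) and Thm.~\ref{thm:adm}. For (b), it suffices by Step 3 to show that every reduction lowers the parameter count. A reduction replaces each $M_i$ by a module isomorphic to a submodule, so no term of Eq.~\eqref{eq:D} increases. Deleting $c$ removes $\dim U^{H_c}\ge1$ output parameters. Extending $\tau_c$ strictly lowers $D_c\ge2$, because $\tau_c$ is resolved.
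\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
If $\cA$ is wide and admissible, then $N_{i-1}=M_{i-1}$ for every hidden layer $i$, and Thm.~\ref{thm:adm} gives (S1). Proposition~\ref{prop:suff} yields (b), (c), and the further conclusions.

If (c) holds, then independence of the features gives (A1) and (A2), and $U^G\ne0$ allows (A3). Hence (a) holds.

It remains to show that (b) implies (a). Averaging over the relevant group gives $r(M_i^\tau)=E_i^\tau$, whether or not $r$ is injective. Thus $z_c$ ranges over all of $E_{i-1}^{\tau_c}$, and similarly $f_\theta$ ranges over all of $(E_{d-1}\otimes U)^G$. So $\cF(\cA)$ depends only on which chains $E_0\subseteq E_1\subseteq\cdots$ are attainable. If $\cA$ is not admissible, then by Thm.~\ref{thm:adm} some channel $c$ falls under one of the following cases.
\begin{enumerate}
\item $D_c=0$, or $D_c=1$ and $\tau_c$ is type 1. Then $z_c$ is always constant, and we delete $c$.
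\item $D_c=1$ and another channel of the layer has the same irrep. The two functions $z_c$ always lie on a common line, and we delete one of the channels.
\item $M_{i-1}^{\tau_c}=M_{i-1}^{\tilde\tau}$ for an extension $\tilde\tau$. We replace $\tau_c$ by $\tilde\tau$.
\end{enumerate}
In each case the attainable chains are unchanged, so $\cA$ is not minimal.
\end{proof}

\subsection{Identifiable architectures}

We now assume the hypotheses of Thm.~\ref{thm:unique}. Fix a unit vector $u_0\in U^G$, and write $f^0_\theta=\langle f_\theta,u_0\rangle$. This function is an affine function plus a linear combination of the $S_c$. We index all neurons of $\cA$ as $z_j$.

\subsubsection{The open set}

Define $\theta_0$ by choosing the $w_c$ generically in $M_0^{\tau_c}$, normalizing them, and taking the output $\sum_cS_c\,u_0$. All neurons of $\theta_0$ are affine. By Lemma~\ref{lem:resolve} and genericity, their zero sets $P_j$ are distinct hyperplanes.

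Let $j,k$ lie in different channels. The linear parts of $M_0^{\tau_c}$ form a space of dimension at least two, so $P_j$ and $P_k$ intersect. No third hyperplane contains $P_j\cap P_k$. Otherwise each of the three neurons would lie in the span of the other two. But one of them is the only one of the three in its channel, and it is generic in a space of dimension at least three.

After removing from $P_j$ the flats of the arrangement that have codimension at least three in $\RR^m$, we are left with a connected set. Covering a suitable compact path in it, we obtain finitely many open balls centered on $P_j$, which we call the \emph{balls of $j$}, with the following properties.
\begin{enumerate}
\item Their union is connected, and the closure of each meets only hyperplanes through its center.
\item Each meets either only hyperplanes from the channel of $j$, or exactly $P_j$ and one $P_k$ from another channel. Every such $k$ occurs.
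\item One of them, $B_j$, meets only $P_j$.
\end{enumerate}

As $\theta\to\theta_0$, the difference between each neuron and its value at $\theta_0$ tends to zero locally uniformly and in Lipschitz constant. We can therefore choose a semialgebraic open neighborhood $O$ of $\theta_0$ on which the following hold.
\begin{itemize}
\item A neuron vanishes in one of the balls only if its hyperplane meets that ball. Any linear pieces of two such neurons have independent gradients.
\item Each $z_j$ cuts $B_j$. A ball of $j$ meeting $P_k$ from another channel contains a common zero of $z_j$ and $z_k$, as well as a zero of $z_k$ alone.
\item A point of a ball at which exactly one neuron $z_j$ vanishes is a kink of $f_\theta^0$. Indeed, near that point $f_\theta^0$ is an affine function plus $\alpha|z_j|$ with $\alpha$ close to $1$.
\end{itemize}
The balls $B_j$ also show, layer by layer, that $r$ is injective for $\theta\in O$.

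Call a set $\cC$ of channels \emph{closed} if the weights of its members involve only $M_0$ and channels in $\cC$.

\begin{lemma}\label{lem:rigid}
Let $\theta\in O$, let $\cC$ be closed, and let $j$ be a neuron of a channel outside $\cC$. Let $e$ be a linear combination of affine functions and features of $\cC$, with $e=\lambda z_j$ on $B_j$ for some $\lambda\ne0$. Suppose that $e$ does not change sign near any point of the balls of $j$ at which all neurons are nonzero. Then $e=\lambda z_j$ on $\RR^m$.
\end{lemma}
\begin{proof}
We first show that if $e=\lambda z_j$ on an open part of a ball of $j$, then this holds on the whole ball. Both functions are affine on the ball, unless it meets some $P_k$ with $k$ in $\cC$ or in a layer before $j$. In that case $z_k$ is affine on the ball, and each of $e,z_j$ is an affine function plus a multiple of $|z_k|$. So $e-\lambda z_j$ is zero on one side of $\{z_k=0\}$ and equals $\mu z_k$ on the other.

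Suppose $\mu\ne0$. On the second side, $e=\lambda z_j+\mu z_k$ is affine, and its gradient is independent of that of $z_k$. It vanishes at the common zero of $z_j$ and $z_k$, so its zero hyperplane enters that side. At such points $z_k\ne0$, and hence $z_j\ne0$. So $e$ changes sign where all neurons are nonzero, contrary to assumption. Thus $\mu=0$.

By connectedness, $e-\lambda z_j$ vanishes on all balls of $j$. It involves no feature from the channel of $j$. If it involves any feature, let $|z_k|$ be one from the last possible layer. Then $e-\lambda z_j$ has a kink at a zero of $z_k$ alone in a ball of $j$, which is impossible. So $e-\lambda z_j$ is affine, and therefore zero.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\theta,\tilde\theta\in O$. If every kink of $f^0_{\tilde\theta}$ is a kink of $f^0_\theta$, then $\theta$ and $\tilde\theta$ have the same hidden weights. In particular, $\theta\mapsto f_\theta$ is injective on $O$.
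\end{lemma}
\begin{proof}
Every kink of $f^0_{\tilde\theta}$ is a zero of a neuron of $\theta$. Suppose the weights agree before the layer of $j$, and let $\cC$ consist of those earlier layers. In $B_j$, the zeros of $\tilde z_j$ are kinks of $f^0_{\tilde\theta}$, so $\tilde z_j=\lambda z_j$ there. Here $\lambda>0$, since both parameters are close to $\theta_0$.

Wherever $\tilde z_j$ changes sign in a ball of $j$, the independence of gradients gives nearby zeros of $\tilde z_j$ alone. These are kinks of $f^0_{\tilde\theta}$, and hence zeros of neurons of $\theta$. Lemma~\ref{lem:rigid} therefore applies with $e=\tilde z_j$. Injectivity of $r$ and the normalization show that the weights agree, completing the induction. Finally, the hidden weights and the function determine $w_{\rm out}$, again because $r$ is injective.
\end{proof}

\subsubsection{Competing architectures}

\begin{proof}[Proof of Thm.~\ref{thm:unique}]
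Suppose the conclusion fails on a set that is not null. By countability, it fails on such a set for one architecture $\cA'$ with $D(\cA')\le D(\cA)$. Failure is a semialgebraic condition. Hence there are a nonempty open set $O'\subseteq O$ and a continuous map $\psi:O'\to\Theta(\cA')$ such that $\psi(\theta)$ computes $f_\theta$ with a different set of neurons. By Lemma~\ref{lem:local}, $\psi$ is injective. By invariance of domain, $D(\cA')=D(\cA)$ and $\psi(O')$ is open.

Fix $\theta\in O'$. Let $S'_{c'}$ denote the feature sums of the channels $c'$ of $\psi(\theta)$. Distinct points of the open set $\psi(O')$ compute distinct functions. Varying the output weights thus shows that the $S'_{c'}$ are linearly independent modulo affine functions.

For small $t$, openness also gives $\theta_t\in O'$ with $f^0_{\theta_t}=f^0_\theta+tS'_{c'}$. The jump in the gradient across each facet is an affine function of $t$. So for all but finitely many $t$, every kink of $f^0_\theta$ is a kink of $f^0_{\theta_t}$. By Lemma~\ref{lem:local}, $\theta_t$ and $\theta$ then have the same hidden weights. Taking such a $t\neq0$, we obtain
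\begin{equation}\label{eq:sum}
S'_{c'}=(\text{an affine function})+\sum_c\beta_cS_c.
\end{equation}

We now go through the channels $c'$ in the order of their layers, and show that the neurons of each are nonzero multiples of those of a channel of $\theta$. Let $\cC$ be the set of channels of $\theta$ matched so far. Each matched neuron is a combination of affine functions and features of $\cC$. Since $r$ is injective, $\cC$ is closed. The neurons of $c'$ are also such combinations.

For $c\in\cC$, the sum $S_c$ is a multiple of a previous sum $S'$. By linear independence, some $c\notin\cC$ has $\beta_c\ne0$ in Eq.~\eqref{eq:sum}. Choose such a $c$ in the last possible layer, and let $j$ be one of its neurons. On $B_j$, the only term on the right of Eq.~\eqref{eq:sum} that is not affine is $\beta_c|z_j|$. The neurons of $c'$ are affine on $B_j$, so one of them, say $e$, is a nonzero multiple of $z_j$ there.

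Near a point where all neurons of $\theta$ are nonzero, the neurons of $c'$ are affine. By Eq.~\eqref{eq:sum}, the sum of their absolute values is affine too. By convexity, none of them changes sign there. Lemma~\ref{lem:rigid} now shows that $e$ is a multiple of $z_j$ everywhere. Translating by $G$ matches $c'$ with $c$.

At the end, $\cC$ contains every channel of $\theta$, since otherwise $f^0_{\psi(\theta)}=f^0_\theta$ would be affine on some $B_j$. So $\theta$ and $\psi(\theta)$ have the same neurons up to nonzero factors, a contradiction.
\end{proof}

\section{Examples}

\begin{proof}[Proof of Ex.~\ref{ex:pentagon}]
The space $M_0^{\tau_1}$ consists of the functions $\langle w,x_1-x_2\rangle$, $w\in\RR^2$, so $M_0$ resolves $\tau_1$ with dimension two. The first-layer neurons are indexed by unordered pairs. The indicator vector of the edge set $\Gamma$ of the pentagon has stabilizer $D_5$. So $M_1$ resolves $\tau_2$, with dimension at least two.

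The irrep $\tau_3$ has no extension. The sign character does not occur in $M_1$. It occurs once in $\RR^{S_5/D_5}$, because $D_5$ consists of even permutations. Hence $\dim M_2^{\tau_3}$ is the number of second-layer channels. By Thm.~\ref{thm:adm}, both architectures are admissible. The first two degrees are $10$ and $12$, so (b) follows from Thm.~\ref{thm:main}.

For (a), let $w$ be the first-layer weight and put $t_i=\langle w,x_i\rangle$. The second-layer neurons have the form
\[
(gz)(x)=I(x)+\alpha\sum_{ij\in g\Gamma}|t_i-t_j|,
\]
where $I$ is $S_5$-invariant. The third-layer neuron is a multiple of $\sum_{gD_5}\sgn(g)|gz|$.

Fix $x$, and let $t_a\le t_b$ be the two smallest of the $t_i$. For any pentagon $\Gamma'$, the identity $|s-t|=s+t-2\min(s,t)$ gives
\[
\sum_{ij\in\Gamma'}|t_i-t_j|=2\sum_it_i-4t_a-2\big(2-\mathbf 1_{ab\in\Gamma'}\big)t_b-2\sum_{\substack{ij\in\Gamma'\\ i,j\notin\{a,b\}}}\min(t_i,t_j).
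\]
The right side is unchanged when the transposition $\sigma=(a\,b)$ is applied to $\Gamma'$. Thus $(\sigma gz)(x)=(gz)(x)$, while $\sgn(\sigma g)=-\sgn(g)$. The terms of the third-layer neuron therefore cancel in pairs at $x$.
\end{proof}

\begin{proof}[Proof of Ex.~\ref{ex:line}]
In both architectures, each of the two channels has $D_c=2$ and there are three output parameters. So both parameter counts are $5$. Theorem~\ref{thm:adm} shows that $\cA$ is admissible, and it is wide by definition. Let $Q_s(x)=|x-s|+|x+s|=2\max(|x|,s)$ for $s>0$. Almost every $f_\theta$ is a linear combination of $1,Q_s,Q_t$ with $0<s<t$. Checking the three ranges of $|x|$ gives
\[
2Q_t=|Q_s-2t|+Q_s+2t.
\]
So $\cA'$ computes $f_\theta$ using the second-layer neuron $Q_s-2t$, which is not affine.
\end{proof}

\end{document}
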